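\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Eu}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Wiener-Space Cubature for Linear Gaussian Filtering\\ with Precise Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wiener-space cubature Kalman filter (WSC-KF) replaces Brownian motion between observations by a fixed finite set of paths. We ask how rich this set must be for the filter to stay accurate however precise its sensors are. We treat linear time-invariant models with a nondegenerate prior, and centred cubature formulas, so that the paths are the only source of error. The standard formulas of degrees $3$ and $5$ can be worse than the Kalman filter by an unbounded factor as the observation interval shrinks, even with one sensor. What is needed to prevent this is governed by the number $p$ of sensors, and not by the state dimension. Fix the number $d_b$ of Brownian components. Any formula whose degree is a large enough multiple of $p$, and any formula concatenated on $O(p)$ Chebyshev or $O(p^2)$ equal substeps, is nearly optimal and nearly calibrated for each linear functional of the state. This holds uniformly in time and in the sensor noise, for observation intervals below a threshold that depends on the model and the functional. On finite horizons, equal degree-$3$ substeps give a bounded loss for every model exactly when there are at least $2p$ of them, and the least number of paths is of order $p\,d_b$. The proofs rest on the fact that observations see the noise through kernels of effective polynomial degree $O(p)$.
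\end{abstract}

\section{Introduction}

In continuous-discrete filtering, the state of a stochastic differential equation is estimated from measurements taken every $\tau$ units of time. The WSC-KF of Snow, Waxman and Levine \cite{SWL} predicts by driving each sigma point along the paths of a cubature formula on Wiener space \cite{LV}. For a formula of degree $m$, they show that the paths contribute an error $O(\tau^{(m+1)/2})$ to one predicted mean and covariance.

This leaves open the accuracy of the filter itself. The update divides by a covariance, and precise sensors expose its smallest eigenvalues. For a chain of $n$ integrators, the process noise in the last coordinate has variance of order $\tau^{2n-1}$, so the one-step bound says nothing about it unless $m\ge 4n-2$. Moreover, a fixed set of paths produces a singular noise covariance once the state dimension is large. One might therefore expect that no fixed formula serves models of all dimensions. We show that one does, provided the number of sensors is fixed.

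We work with linear models. There the sigma-point rule and the Gaussian closure are exact, and the Kalman filter is available as a benchmark. Since cubature paths are chosen without reference to the model, a formula intended for nonlinear problems must at least pass this test.

Earlier work falls into three groups. The first constructs formulas of high degree \cite{FHLL,KCF}, or proves convergence of approximate filters as the integration step is refined for a fixed model and fixed sensors \cite{CO,Jim}. The second adapts the discretization to the model. The series-expansion filter \cite{LSS} can be made exact on a linear model by a model-dependent basis, and multirate control \cite{AH} uses numbers of substeps tied to the controllability indices. The third studies the zeros that sampling creates \cite{AHS,Wah}. It is classical that a zero-order hold creates a limiting zero at $-1$ when the relative degree is even \cite{AHS}, that a second input value per period can remove limiting zeros \cite{MCKN}, and that a Kalman filter with too little process noise can diverge \cite{Fitz}. These facts are the mechanism behind our negative results, and they anticipate the one-sensor case of the threshold below. We know of no earlier guarantee for model-independent paths that is uniform in both the sensor noise and the state dimension.

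For linear time-invariant models with $p$ sensors, $d_b$ Brownian components and a nondegenerate prior, and for centred formulas, the main results are:
\begin{enumerate}
\item \textit{A guarantee free of the state dimension} (Theorem~\ref{thm:main}). For fixed $d_b$, degree $O(p)$, or $O(p)$ Chebyshev substeps, or $O(p^2)$ equal substeps, bring the actual and the reported error variance of any given linear functional within a prescribed factor of the optimum. The interval $\tau$ must lie below a threshold depending on the model and the functional, but not on the sensor noise or on time.
\item \textit{Exact thresholds} (Theorem~\ref{thm:threshold}). With $N$ equal straight-line substeps, the loss on finite horizons stays bounded as $\tau\to0$ for every model if and only if $N\ge2p$. For one sensor, every formula of degree at least $6$ has this property, and the scalar degree-$5$ formula of \cite{LV} does not.
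\item \textit{Matching lower bounds} (Theorem~\ref{thm:lower}). The number of paths needed is of order $p\,d_b$. The number of equal straight-line substeps needed for the guarantee in (1) is of order $p^2$.
\end{enumerate}

Section~\ref{sec:model} gives the model and Section~\ref{sec:cub} the cubature formulas. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:ex} works out a tracking example in closed form. The proofs are in the appendices.

\section{Continuous-Discrete Linear Filtering}
\label{sec:model}

\subsection{System Dynamics Model}
A \emph{model with $p$ sensors} is a quadruple $(A,B,H,P_0)$, with $P_0\succ0$, describing
\begin{equation}
\label{eq:model}
\mathrm{d}x_t=Ax_t\dd t+B\dd W_t,\qquad x_0\sim\mathcal N(0,P_0),\qquad y_k=Hx_{k\tau}+\varepsilon_k\quad(k\ge1).
\end{equation}
Here $x_t\in\R^{d_x}$, $y_k\in\R^p$, $W$ is a standard Brownian motion in $\R^{d_b}$, and the $\varepsilon_k\sim\mathcal N(0,R)$ are independent of each other and of $(x_0,W)$. The interval $\tau$ and the covariance $R\succ0$ are free parameters. We assume neither stability, controllability nor observability. A known nonzero prior mean would change none of the errors below.

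\subsection{Filtering Equations}
The conditional mean of $x_{k\tau}$ is computed by the Kalman recursion with transition matrix and process noise covariance
\[
\Phi=e^{\tau A},\qquad Q=\int_0^\tau e^{tA}BB^\top e^{tA^\top}\dd t .
\]
We write $P_k^\star$ for its error covariance after the $k$th update. For centred non-Gaussian noise with the same covariances, the same recursion gives the best linear estimator \cite{AM}.

\section{Wiener Space Cubature}
\label{sec:cub}

\textbf{Cubature Formulas.} We regard a formula as a random path $w:[0,1]\to\R^{d_b}$ with $N_c$ possible values, each continuous, of bounded variation and starting at $0$. Give $\mathrm{d}t$ weight $2$ and each $\mathrm{d}w^i$ weight $1$. The formula has \emph{degree $m$} if its iterated integrals of weight at most $m$ have the same expectations as the Stratonovich integrals of $W$ \cite{LV}. By the shuffle identity, the same is then true of products of iterated integrals of total weight at most $m$.

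Throughout, formulas have degree $m\ge2$ and are \emph{centred}: $\E w(t)=0$ for all $t$. This holds whenever $w$ and $-w$ have the same law. For continuous $f:[0,1]\to\C^{d_b}$, let $\|f\|$ be the $L^2$ norm and put
\[
\|f\|_w^2:=\E\Bigl|\int_0^1f^\top\mathrm{d}w\Bigr|^2 .
\]
Since $\int t^a\dd w^i$ has weight $2a+1$,
\begin{equation}
\label{eq:exact}
\|g\|_w=\|g\|\quad\text{for polynomials $g$ of degree less than }K_m:=\lfloor(m+2)/4\rfloor .
\end{equation}
Let $\gamma$ be the least constant such that $\E|\int_0^1g^\top w\dd t|^2\le\gamma^2\|g\|^2$ for all $g$. If $m\ge4$, then $\gamma^2\le\E\|w\|^2=d_b/2$.

\medskip\noindent\textbf{Examples.} The \emph{straight-line} formula is the usual one of degree $3$, with the equally likely paths $\pm\sqrt{d_b}\,t\,e_i$. It has $\gamma^2=1/3$.

Call a formula \emph{palindromic} if the first coordinates of its paths are multiples of one function $\varphi$ with $\varphi(t)+\varphi(1-t)=\varphi(1)$. The straight-line formula is palindromic. So is the degree-$5$ formula of \cite{LV} for $d_b=1$. Its paths are $0$ and $\pm\varphi$, where $\varphi$ is linear on each third of $[0,1]$ and has equal first and last slopes.

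Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The \emph{Legendre formula with $K$ modes} has the $2Kd_b$ equally likely paths $\pm\sqrt{Kd_b}\,e_i\int_0^tL_n$, $n<K$. It has degree $3$, and $\|f\|_w=\|\Pi_Kf\|$, where $\Pi_K$ is the orthogonal projection onto polynomials of degree less than $K$. It applies the idea of \cite{LSS} to the polynomial expansion of Brownian motion \cite{FLO}.

\medskip\noindent\textbf{Concatenation.} Given a grid $0=t_0<\dots<t_N=1$, run independent, Brownian-rescaled copies of a formula on the $N$ subintervals. The result is again a centred formula of degree $m$. We use the \emph{uniform} grid $t_i=i/N$ and the \emph{Chebyshev} grid $t_i=\sin^2(\pi i/2N)$. The number $N$ is called $N_\tau$ in \cite{SWL}.

\section{The WSC-KF with Precise Sensors}
\label{sec:results}

\subsection{Preliminaries}
\label{sec:prelim}
The WSC-KF represents the current Gaussian by sigma points with the correct mean and covariance. It drives each point along each path, and applies the Kalman update using the moments of the resulting cloud. For the model \eqref{eq:model}, a sigma point $\zeta$ is sent to
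\[
\Phi\zeta+\xi,\qquad \xi=\sqrt\tau\int_0^1e^{\tau(1-t)A}B\dd w(t).
\]
The product weights make $\zeta$ and $\xi$ independent, and $\E\xi=0$. Hence the WSC-KF is exactly the Kalman recursion with $Q$ replaced by $\hat Q=\E\,\xi\xi^\top$. Equivalently, it is the best linear estimator in the \emph{surrogate model}, where $W$ is replaced on each observation interval by an independent rescaled copy of $w$.

\subsection{WSC-KF Analysis}
\textbf{Specification 1.} Let $P_k$ be the covariance that the WSC-KF reports after the $k$th update. Let $M_k$ be its actual error covariance when the data come from \eqref{eq:model}. For $v\in\R^{d_x}\setminus\{0\}$, write $P_k(v)=v^\top P_kv$, and likewise $M_k(v)$ and $P_k^\star(v)$. Always $M_k(v)\ge P_k^\star(v)>0$.

\begin{thm}[Accuracy Uniform in the Sensor Noise]
\label{thm:main}
There is an absolute constant $C$ with the following property. Define $\eta$ as follows:
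\begin{enumerate}
\item[(a)] for any centred formula of degree $m$, \ $\eta=(1+\gamma)(Cp/K_m)^{K_m}$;
\item[(b)] for any centred formula concatenated on the Chebyshev grid, \ $\eta=C(1+\gamma)\,p/N$;
\item[(c)] for any centred formula concatenated on the uniform grid, \ $\eta=C(1+\gamma)\,p^2/N$;
\item[(d)] for the Legendre formula with $K$ modes, \ $\eta=(Cp/K)^{2K}$.
\end{enumerate}
In (b) and (c), $\gamma$ refers to the formula before concatenation. For every model with $p$ sensors and every $v\ne0$, there is $\tau_0=\tau_0(A,B,H,P_0,v)>0$ such that, whenever $\eta<1$,
\begin{equation}
\label{eq:main}
|P_k(v)-P_k^\star(v)|\le\eta\,P_k^\star(v),\qquad M_k(v)\le\frac{P_k^\star(v)}{1-\eta^2}
\end{equation}
for all $\tau\le\tau_0$, all $R\succ0$ and all $k\ge1$.
\end{thm}

The number $\eta$ depends on the model only through $p$. In particular, \eqref{eq:main} holds when the rank of $\hat Q$ is an arbitrarily small fraction of the rank of $Q$. The reason is Lemma~\ref{lem:degree}. For small $\tau$, a linear combination of observations sees the noise through a kernel that is close to a spline. Its degree may be as large as $d_x-1$, but at most $p$ of its derivatives jump at the observation times. We show that such a kernel behaves on each interval like a polynomial of degree $O(p)$.

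The next two theorems show what happens with fewer resources.

\begin{definition}
A formula is \emph{safe for $p$ sensors} if, for every model with at most $p$ sensors, every $v\ne0$ and every $T>0$,
\[
\limsup_{\tau\to0}\ \sup_{R\succ0}\ \max_{1\le k\le T/\tau}\ \frac{M_k(v)}{P_k^\star(v)}<\infty .
\]
\end{definition}

\begin{thm}[Exact Thresholds]
\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] The straight-line formula, concatenated on any grid with $N\ge2p$, is safe for $p$ sensors.
\item[(b)] No centred palindromic formula, concatenated on the uniform grid with $N\le2p-1$, is safe for $p$ sensors.
\item[(c)] Every centred formula of degree $m\ge6$ is safe for one sensor. By (b), this is false for $m=5$.
\end{enumerate}
\end{thm}

\begin{thm}[Lower Bounds]
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] No centred formula with $N_c\le p\,d_b$ paths is safe for $p$ sensors.
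\item[(b)] For each $p$ there are a model with $p$ sensors and $d_b=1$, and a vector $v$, such that the straight-line formula on the uniform grid satisfies, for all $N$, $\tau$ and $k\ge2$,
\[
\liminf_{R\to0}\frac{P_k^\star(v)}{P_k(v)}\ge\frac{p^2}{64N}.
\]
\end{enumerate}
\end{thm}

The counterexamples are controllable and observable chains of integrators. In Theorems~\ref{thm:threshold}(b) and~\ref{thm:lower}(a), the offending $R$ depends on $\tau$ and need not be diagonal.

\subsection{Discussion: Path Complexity and Limitations}
By Theorem~\ref{thm:main}(d), $O\bigl(d_b(p+\log(1/\epsilon))\bigr)$ paths give $\eta\le\epsilon$. By Theorem~\ref{thm:lower}(a), more than $p\,d_b$ are necessary. So the least number of paths is of order $p\,d_b$ at any fixed accuracy. If substeps are used, their placement matters. For straight lines, order $p$ Chebyshev substeps suffice, whereas order $p^2$ equal substeps are necessary and sufficient. This parallels the familiar gap between Chebyshev and equispaced sampling of polynomials \cite{CR}.

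The constant $C$ from our proof is large, and we do not estimate $\tau_0$. Theorem~\ref{thm:lower}(a) shows that the degree in Theorem~\ref{thm:main}(a) must grow with $p$, but we do not show that it must grow linearly. The positive results are proved for linear models only.

\section{Closed-Form Examples}
\label{sec:ex}

Take the constant-velocity tracking model: the velocity $V$ is a scalar Brownian motion and the position is observed. We use the limit of a flat prior and $R\to0$, and index the observations by $0,\dots,n$. The data determine
\[
u_j:=2(y_j-y_{j-1})/\tau=V_j+V_{j-1}+\zeta_j,\qquad j=1,\dots,n .
\]
The $\zeta_j$ come from the areas of the Brownian bridges. They are independent $\mathcal N(0,\tau/3)$ variables, independent of the $V_j$.

\subsection{One Substep}
A palindromic path has $\int_0^1w\dd t=w(1)/2$. So with either the degree-$3$ or the degree-$5$ formula, the filter assumes that $\zeta_j=0$. Its estimate minimizes $\sum_j(\hat V_j-\hat V_{j-1})^2$ subject to $\hat V_j+\hat V_{j-1}=u_j$. The only free direction is $((-1)^j)_j$, and minimizing along it gives
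\[
(-1)^n(\hat V_n-V_n)=\frac1{2n}\sum_{j=1}^n(-1)^j\bigl[(2j-1)\zeta_j-(V_j-V_{j-1})\bigr].
\]
The reported and actual variances of the velocity error are therefore
\[
P=\frac{\tau}{4n},\qquad M=\frac{(n^2+2)\,\tau}{9n}.
\]
With $n\tau=T$ fixed and $\tau\to0$, the filter reports $\tau^2/(4T)$ while its actual error variance tends to $T/9$. The difference quotient $(y_n-y_{n-1})/\tau$ has error variance $\tau/3$.

\subsection{Two Substeps}
With $N\ge2$ equal straight-line substeps, the filter assigns $\zeta_j$ the variance $\sigma^2\tau$, where $\sigma^2=(1-N^{-2})/3$. The stationary gain on $u_j$ is $1/(1+\sigma)$, and the stationary variances are
\[
P=\frac{\sigma\tau}2,\qquad M=\frac{(\sigma^2+1/3)\,\tau}{4\sigma},\qquad P^\star=\frac{\tau}{\sqrt{12}} .
\]
At the threshold $N=2p=2$, we get $M=7\tau/24$, about one percent above the optimum.

\section{Conclusion}
A high weak order in the predict step does not by itself make the WSC-KF an accurate filter: with precise sensors, a degree-$5$ formula can lose to a difference quotient. For linear models with a nondegenerate prior and frequent observations, the remedy does not become more expensive as the state dimension grows. Order $p\,d_b$ model-independent paths are necessary and sufficient for near-optimal filtering at every level of sensor noise.

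\section*{AI Use Declaration}
This manuscript, including its proofs, was produced by an AI system. No numerical experiments were run.

\appendix

\section{Supporting Results}

Lemmas~\ref{lem:lac}--\ref{lem:compare} lead to Theorem~\ref{thm:main}. Lemmas~\ref{lem:safe} and~\ref{lem:unsafe} give criteria for a formula to be safe or unsafe. For $\theta\in[-\pi,\pi]$ and $l\in\mathbb Z$, put $\omega_l=\theta+2\pi l$. The constants $C_0,C_1,\ldots\ge1$ are absolute.

\subsection{Lacunary Polynomials}
The first lemma is in the spirit of the comparison theorems for M\"untz polynomials \cite{BE}.

\begin{lem}
\label{lem:lac}
Let $F(z)=\sum_{j=1}^q\beta_jz^{-n_j}$, with $\beta_j\in\C^{d_b}$ and arbitrary integers $n_j\ge1$. Then
\[
\sup_{|z|\ge4\pi q}|F(z)|\le(8e)^q\max_{q\le l<2q}|F(\ii\omega_l)| .
\]
\end{lem}

\begin{proof}
By merging terms and adding zero terms, we may assume that the $n_j$ are distinct. Put $\phi(u)=F(\ii/u)$ and $u_l=1/\omega_l$ for $q\le l<2q$, so that $u_l\ge1/(4\pi q)$. Up to sign, $\det[u_l^{n_j}]$ is the Vandermonde determinant of the $u_l$ times a Schur polynomial $S$. This is a nonzero polynomial with nonnegative coefficients \cite[Ch.~I]{Mac}. Let $S_l(u)$ be $S$ with its argument $u_l$ replaced by $u$. Cramer's rule gives
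\[
\phi(u)=\sum_l\phi(u_l)\,\frac{S_l(u)}{S_l(u_l)}\prod_{j\ne l}\frac{u-u_j}{u_l-u_j}.
\]
For $|u|\le1/(4\pi q)$ we have $|S_l(u)|\le S_l(u_l)$ and
\[
\frac{|u-u_j|}{|u_l-u_j|}\le\frac{2\omega_l}{|\omega_l-\omega_j|}\le\frac{4q}{|l-j|}.
\]
The moduli of the products therefore sum to at most $(8q)^{q-1}/(q-1)!\le(8e)^q$.
\end{proof}

\subsection{Observation Kernels}
\label{sec:kernels}
Fix a model and a $q\times d_x$ matrix $\Hs$. It will be either $H$, or $H$ with the row $v^\top$ appended. Constants in $O(\cdot)$, and the meaning of ``small $\tau$'', depend only on the model and $\Hs$.

\medskip\noindent\textbf{Kernels.} For $c_1,\dots,c_k\in\R^q$, put
\begin{equation}
\label{eq:psi}
\psi(t)=\sum_{j>t}e^{\tau(j-t)A^\top}\Hs^\top c_j,\qquad s(t)=\sqrt\tau\,B^\top\psi(t),\qquad a=\psi(0).
\end{equation}
With $\tilde W_t=\tau^{-1/2}W_{\tau t}$, we have $\sum_jc_j^\top\Hs x_{j\tau}=a^\top x_0+\int_0^ks^\top\mathrm{d}\tilde W$. Call the intervals $[j,j+1]$ \emph{cells}. Derivatives, weights and $\Pi_K$ are applied cell by cell, and squared norms are summed over the cells of $[0,k]$. The variances of this combination in the true and surrogate models are
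\[
\nu^2=a^\top P_0a+\|s\|^2,\qquad\nu_w^2=a^\top P_0a+\|s\|_w^2 .
\]

Now consider the variables $Z=c_0v^\top x_{k\tau}+\sum_{j=1}^kc_j^\top y_j$, with $c_0\in\R$ and $c_j\in\R^p$. Taking $q=p+1$ (or $q=p$ when $c_0=0$), their true and surrogate variances are
\begin{equation}
\label{eq:var}
\Var Z=\nu^2+\sum_{j\ge1}c_j^\top Rc_j,\qquad\Var_wZ=\nu_w^2+\sum_{j\ge1}c_j^\top Rc_j .
\end{equation}
Let $Z^\star$ and $Z^w$ minimize $\Var$ and $\Var_w$, respectively, subject to $c_0=1$. Their difference $D=Z^w-Z^\star$ is a combination of observations, so $\Cov(D,Z^\star)=\Cov_w(D,Z^w)=0$. By Section~\ref{sec:prelim},
\begin{equation}
\label{eq:three}
P_k^\star(v)=\Var Z^\star,\qquad P_k(v)=\Var_wZ^w,\qquad M_k(v)=\Var Z^w=P_k^\star(v)+\Var D .
\end{equation}

\medskip\noindent\textbf{Extension to Negative Times.} We make $s$ compactly supported without changing it on $[0,k]$. The vector $a$ lies in the span $\mathcal O$ of the ranges of $(A^\top)^n\Hs^\top$, $n\ge0$. Let $J=\lceil1/\tau\rceil$ and
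\[
\mathcal W_\tau=\tau\sum_{j=-J}^0e^{\tau jA^\top}\Hs^\top\Hs e^{\tau jA}.
\]
This matrix maps into $\mathcal O$. As $\tau\to0$ it tends to an observability Gramian, which is positive definite on $\mathcal O$. So for small $\tau$ we can write $a=\mathcal W_\tau a'$ with $|a'|=O(|a|)$.

Include in \eqref{eq:psi} the extra coefficients $c_j=-\tau\Hs e^{\tau jA}a'$, $-J\le j\le0$. Then $\psi$ is unchanged for $t\ge0$ and vanishes outside $[-J,k]$. For $t<0$ it is $O(|a|)$, and its jumps and its derivative within cells are $O(\tau|a|)$. Hence $s_-:=s\,1_{t<0}$ satisfies
\begin{equation}
\label{eq:neg}
\sup|s_-|+\operatorname{TV}(s_-)=O(\sqrt\tau\,|a|),
\end{equation}
where $\operatorname{TV}$ is the total variation on $\R$.

\medskip\noindent\textbf{Fibres.} Let $\hat s(\omega)=\int_\R s(t)e^{-\ii\omega t}\dd t$, and define
\[
f_\theta(t)=\sum_{j\in\mathbb Z}s(t+j)e^{-\ii j\theta},\qquad 0<t<1 .
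\]
In the orthonormal basis $(e^{\ii\omega_lt})_l$, the coefficients of $f_\theta$ are $\hat s(\omega_l)$. For any seminorm $|\cdot|_*$ given by a Hermitian form,
\begin{equation}
\label{eq:planch}
\sum_{j\in\mathbb Z}|s(\cdot+j)|_*^2=\frac1{2\pi}\int_{-\pi}^\pi|f_\theta|_*^2\dd\theta .
\end{equation}
Since $\psi'=-\tau A^\top\psi-\sum_j\Hs^\top c_j\delta_j$ as distributions,
\[
\hat s(\omega)=-\tau^{-1/2}\,G(\ii\omega/\tau)\sum_jc_je^{-\ii j\omega},\qquad G(z):=B^\top(z+A^\top)^{-1}\Hs^\top,
\]
unless $\ii\omega/\tau$ is an eigenvalue of $-A$. The sum takes the same value at every $\omega_l$.

Filter the real span of the columns of $G$ by the order of vanishing at infinity, and choose an adapted basis $G_1,\dots,G_r$, where $r\le q$. Thus
\[
G_i(z)=b_iz^{-n_i}+O(|z|^{-n_i-1}),\qquad n_i\ge1,\quad b_i\in\R^{d_b},
\]
and the $b_i$ that share a value of $n_i$ are linearly independent. For each $\theta$ there is then $\alpha\in\C^r$ such that, with the same exception,
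\begin{equation}
\label{eq:F}
\hat s(\omega_l)=F(\ii\omega_l),\qquad F(z):=\sum_i\alpha_i\tau^{-n_i}G_i(z/\tau).
\end{equation}
For small $\tau$ the exception can only concern $l=0$.

\begin{lem}[Fibre Representation]
\label{lem:fibre}
For small $\tau$, and all $k$, $(c_j)$ and $\theta$, we have $|\alpha|=O(\|f_\theta\|)$ and
\[
f_\theta(t)=\hat s(\theta)e^{\ii\theta t}+\int e^{zt}\mu(\mathrm{d}z),
\]
where $\mu$ is a vector measure on $\{|z|\le6\pi q\}$ of total variation at most $C_1^q\bigl(\sum_{l\ne0}|\hat s(\omega_l)|^2\bigr)^{1/2}$.
\end{lem}

\begin{proof}
Put $F^0(z)=\sum_i\alpha_ib_iz^{-n_i}$. On $|z|\ge\pi$, the function $F$ is analytic, vanishes at infinity, and satisfies $|F-F^0|=O(\tau|\alpha|)$. The map $\alpha\mapsto F^0$ is injective, so $|\alpha|=O(X)$, where $X=\sup_{|z|\ge4\pi q}|F^0|$. Let $Y=\max_{q\le l<2q}|\hat s(\omega_l)|$. Lemma~\ref{lem:lac} gives $X\le(8e)^q(Y+O(\tau)X)$. For small $\tau$ it follows that
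\begin{equation}
\label{eq:Fbound}
|\alpha|=O(Y),\qquad\sup_{|z|\ge4\pi q}|F|\le2(8e)^qY .
\end{equation}

The numbers $|\omega_l|$ lie in two residue classes modulo $2\pi$. So some $\rho\in[4\pi q,6\pi q]$ is at distance at least $\pi/2$ from all of them. On $|z|=\rho$, the quantity $|e^{z-\ii\theta}-1|$ is then bounded below by a positive absolute constant. We claim that
\begin{equation}
\label{eq:contour}
f_\theta(t)=\sum_{|\omega_l|<\rho}\hat s(\omega_l)e^{\ii\omega_lt}-\frac1{2\pi\ii}\oint_{|z|=\rho}\frac{F(z)e^{zt}}{e^{z-\ii\theta}-1}\dd z .
\end{equation}
Indeed, $\int_0^1e^{(z-\ii\omega_l)t}\dd t=(e^{z-\ii\theta}-1)/(z-\ii\omega_l)$. So the $l$th coefficient of the last term is $-\frac1{2\pi\ii}\oint F(z)(z-\ii\omega_l)^{-1}\dd z$. By Cauchy's formula for the exterior of the circle, this is $F(\ii\omega_l)$ if $|\omega_l|>\rho$, and $0$ otherwise. This proves \eqref{eq:contour}. Its sum has at most $6q+1$ terms, so \eqref{eq:Fbound} gives the bound on $\mu$.
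\end{proof}

For cardinal splines with simple knots, an $L^2$ Bernstein inequality with a constant bounded independently of the degree is classical \cite{BP}. The next lemma allows jumps in any $q$ derivatives.

\begin{lem}[Effective Degree]
\label{lem:degree}
Let $\sigma_n^2=\sum_{j=0}^{k-1}\bigl|\int_0^1s(t+j)L_n(t)\dd t\bigr|^2$. For small $\tau$, and all $k$ and $(c_j)$,
\begin{equation}
\label{eq:sigma}
\sigma_n\le(C_0q/n)^n\,\nu\qquad(n\ge1).
\end{equation}
Consequently, with $t$ the position within a cell,
\begin{equation}
\label{eq:MB}
\bigl\|\sqrt{t(1-t)}\,s'\bigr\|\le C_3q\,\nu,\qquad\|s'\|\le C_3q^2\nu,
\end{equation}
and for $K\ge4C_0q$,
\begin{equation}
\label{eq:tail}
\max\bigl\{\|s-\Pi_Ks\|,\ \|(s-\Pi_Ks)'\|\bigr\}\le8\,(2C_0q/K)^K\nu .
\end{equation}
\end{lem}

\begin{proof}
Since $\sum_n\sigma_n^2\le\nu^2$, the bound \eqref{eq:sigma} is trivial for $n<q$. Let $n\ge q$. Subtracting a Taylor polynomial shows that $|\int_0^1e^{zt}L_n\dd t|\le|z|^ne^{|z|}/n!$. With Lemma~\ref{lem:fibre} and $n!\ge(n/e)^n$, this gives
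\[
\Bigl|\int_0^1f_\theta L_n\dd t\Bigr|^2\le(C_2q/n)^{2n}\sum_l\min(1,\omega_l^2)\,|\hat s(\omega_l)|^2 .
\]
By \eqref{eq:planch},
\[
\sigma_n\le(C_2q/n)^n\Bigl(\frac1{2\pi}\int_\R\min(1,\omega^2)|\hat s(\omega)|^2\dd\omega\Bigr)^{1/2}.
\]
The part of $s$ on $[0,k]$ contributes at most $\|s\|$ to the last factor. By \eqref{eq:neg}, $|\omega\,\hat s_-(\omega)|=O(\sqrt\tau|a|)$, so $s_-$ contributes $O(\sqrt\tau|a|)$. As $P_0\succ0$, this is at most $\nu$ for small $\tau$. Thus \eqref{eq:sigma} holds with $C_0=2C_2$.

For the rest we use the standard identities
\[
\int_0^1t(1-t)L_n'L_j'\dd t=n(n+1)\delta_{nj},\qquad\|L_n'\|^2=2n(n+1)(2n+1)\le16n^3 .
\]
They give $\|\sqrt{t(1-t)}\,s'\|^2=\sum_nn(n+1)\sigma_n^2$ and $\|s'\|\le4\sum_nn^{3/2}\sigma_n$. For $n<2C_0q$ use $\sum\sigma_n^2\le\nu^2$, together with Cauchy--Schwarz in the second sum. For $n\ge2C_0q$ use $\sigma_n\le2^{-n}\nu$. This proves \eqref{eq:MB}. Since $n^{3/2}\le2^n$, both norms in \eqref{eq:tail} are at most $4\sum_{n\ge K}(2C_0q/K)^n\nu$, which proves \eqref{eq:tail}.
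\end{proof}

\begin{lem}[Comparison of Norms]
\label{lem:compare}
Let $w$ be the concatenation, on any grid, of a centred degree-$m$ formula with constant $\gamma$. Let $h(t)$ be the length of the grid interval containing $t$. For $f\in C^1$ and any polynomial $g$ of degree less than $K_m$,
\[
\bigl|\,\|f\|_w-\|f\|\,\bigr|\le(1+\gamma)\,\|h\cdot(f-g)'\| .
\]
\end{lem}

\begin{proof}
First let $N=1$. Add a constant to $g$ so that $u=f-g$ vanishes at $1$. Then $\int u^\top\mathrm{d}w=-\int u'^\top w\dd t$, so $\|u\|_w\le\gamma\|u'\|$. Also $\|u\|\le\|u'\|$. The claim follows from \eqref{eq:exact}. Rescaling to an interval of length $h$ multiplies the constant by $h$. The pieces of a concatenation are independent and centred, so squared norms add over the intervals. The triangle inequality in $\ell^2$ completes the proof.
\end{proof}

By the same triangle inequality, Lemma~\ref{lem:compare} applies to $s$ on $[0,k]$, with a different $g$ on each cell.

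\subsection{Criteria for Safety}
For $n\ge1$, let
\[
\Eu_n^\theta(t)=\sum_{l:\ \omega_l\ne0}(\ii\omega_l)^{-n}e^{\ii\omega_lt}.
\]
Up to normalization these are the exponential Euler splines and, for $\theta=0$, the periodic Bernoulli functions \cite{Sch}. The $n$th distributional derivative of $\Eu_n^\theta$ is $\sum_je^{\ii j\theta}\delta_j$ for $\theta\ne0$, and $\sum_j\delta_j-1$ for $\theta=0$. So on each cell $\Eu_n^\theta$ is a polynomial, of degree $n-1$ or $n$ respectively, and only its derivative of order $n-1$ jumps at the integers. The functions $\Eu_n^\pi$ are real, and for even $n$ they are odd about $t=1/2$.

For $\theta\ne0$, let $\mathcal S_p(\theta)$ consist of the restrictions to $(0,1)$ of sums of at most $p$ terms $\alpha_ib_i\Eu_{n_i}^\theta$, where $\alpha_i\in\C$, $b_i\in\R^{d_b}$ and $n_i\ge1$. Let $\mathcal S_p(0)$ consist of a constant vector plus at most $p-1$ such terms.

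\begin{lem}[Sufficient Condition]
\label{lem:safe}
If $\|f\|_w>0$ for every $\theta\in[-\pi,\pi]$ and every nonzero $f\in\mathcal S_p(\theta)$, then $w$ is safe for $p$ sensors.
\end{lem}

\begin{proof}
Fix a model, $v$ and $T$. Constants may now also depend on $w$, $v$ and $T$. It suffices to show that, for $\Hs=H$, small $\tau$ and $k\le T/\tau$,
\begin{equation}
\label{eq:coercive}
\nu=O(\nu_w).
\end{equation}
Indeed, \eqref{eq:var} then gives $\Var D=O(\Var_wD)$. Orthogonality gives $\Var_wD\le\Var_wZ^\star$. Lemma~\ref{lem:compare} with $N=1$ and $g=0$, and \eqref{eq:MB} with the row $v^\top$ appended to $H$, give $\Var_wZ^\star=O(\Var Z^\star)$. So $M_k(v)=O(P_k^\star(v))$ by \eqref{eq:three}, uniformly in $R$.

If $G\equiv0$, then $s=0$ and \eqref{eq:coercive} is trivial. Otherwise let $n=\max_in_i$, and call $i$ a \emph{top} index if $n_i=n$. The vectors $G_i(z)$ with $i$ top are linearly independent for large $z$. Being rational, they are so for all but finitely many $z$. Let $\mathcal Z$ be the finite set of real $\chi$ such that $\ii\chi$ is one of these exceptions or an eigenvalue of $-A$. Fix $\epsilon>0$ with $2\epsilon|\mathcal Z|(T+2)\le\pi$. Call $\theta$ \emph{good} if $\operatorname{dist}(\theta/\tau,\mathcal Z)\ge\epsilon$.

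On the set $\operatorname{dist}(\chi,\mathcal Z)\ge\epsilon$, the vectors $(1+|\chi|)^{n_i}G_i(\ii\chi)$ are bounded. The matrix formed by the top ones has its least singular value bounded below there, by continuity and the expansion at infinity. Hence \eqref{eq:F} with $l=0$ gives, for good $\theta$,
\begin{equation}
\label{eq:top}
|\alpha_{\rm top}|=O\bigl((\tau+|\theta|)^n|\hat s(\theta)|+(\tau+|\theta|)|\alpha|\bigr)=O\bigl((\tau+|\theta|)\|f_\theta\|\bigr).
\end{equation}

We claim that there is $\kappa>0$ with $\|f_\theta\|_w\ge\kappa\|f_\theta\|$ for all small $\tau$ and good $\theta$. If not, there is a sequence of good fibres with $\tau\to0$, $\theta\to\theta_*$, $\|f_\theta\|=1$ and $\|f_\theta\|_w\to0$. By Lemma~\ref{lem:fibre}, the fibres are bounded in $C^1$ and $\alpha$ is bounded. Along a subsequence, $f_\theta\to f$ uniformly and $\alpha\to\alpha^*$. Then $\|f\|=1$ and $\|f\|_w=0$. By \eqref{eq:F}, the coefficient of $f$ at each nonzero frequency $\omega\in\theta_*+2\pi\mathbb Z$ is $\sum_i\alpha_i^*b_i(\ii\omega)^{-n_i}$. If $\theta_*=0$, then $\alpha^*_{\rm top}=0$ by \eqref{eq:top}. In every case $f\in\mathcal S_p(\theta_*)$, which contradicts the hypothesis.

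The set of $\theta$ that are not good has measure at most $2\epsilon|\mathcal Z|\tau$. By Cauchy--Schwarz, $\|f_\theta\|^2\le(k+J)\|s\|_{L^2(\R)}^2$, and $(k+J)\tau\le T+2$. So this set carries at most half of the integral \eqref{eq:planch} for the $L^2$ norm. Therefore
\[
\sum_{j\in\mathbb Z}\|s(\cdot+j)\|_w^2\ge\tfrac12\kappa^2\|s\|_{L^2(\R)}^2 .
\]
By \eqref{eq:neg}, the $J$ negative cells contribute $O(|a|^2)=O(a^\top P_0a)$ on the left. This proves \eqref{eq:coercive}.
\end{proof}

\begin{lem}[Obstruction]
\label{lem:unsafe}
Let $n_1<\dots<n_r$ with $1\le r\le p$, and let $b_i\in\R^{d_b}\setminus\{0\}$. If $\|\sum_ib_i\Eu_{n_i}^\pi\|_w=0$, then $w$ is not safe for $p$ sensors.
\end{lem}

\begin{proof}
\emph{The model.} For $1\le n\le n_r$, let $U_n=\operatorname{span}\{b_i:n_i\ge n\}$, with orthogonal projection $\pi_n$. Take the state $(x^1,\dots,x^{n_r})$, $x^n\in U_n$, with $P_0=I$ and
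\[
\mathrm{d}x^1=\pi_1\dd W,\qquad\mathrm{d}x^n=\pi_nx^{n-1}\dd t,\qquad(Hx)_i=b_i^\top x^{n_i}.
\]
Use orthonormal coordinates in each $U_n$. Rescaling $x^n$ by $\tau^{1/2-n}$, and the sensors accordingly, reduces the problem to $\tau=1$ with a prior that depends on $\tau$. It preserves the set of matrices $R\succ0$ and the ratios $M_k(v)/P_k^\star(v)$ for coordinate vectors $v$. We work in these variables.

The spaces $U_n$ decrease, so $(A,B)$ is controllable and $Q\succ0$. Differentiating sensor $i$ gives $b_i^\top x^n$ for all $n\le n_i$, so $(A,H)$ is observable. As $A$ is nilpotent, it is a polynomial in $\Phi$, and $(\Phi,H)$ is observable too. A left eigenvector $\ell$ of $\Phi$ involves $x^1$ only, so $\ell^*\hat Q\ell=|\ell|^2$ by \eqref{eq:exact}. Hence $(\Phi,\hat Q^{1/2})$ is controllable.

We use the following standard consequences \cite[Ch.~4]{AM}. For $R\succ0$, the Riccati recursion is monotone in its initial value and converges from every initial covariance to the same limit. The limiting closed-loop matrix $\Psi$ has spectral radius less than $1$. If $\Sigma$ is the limiting innovation covariance and $z=e^{-\ii\theta}\ne1$, then
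\begin{equation}
\label{eq:return}
\det(R+S(\theta))=\det\Sigma\;\frac{|\det(z-\Psi)|^2}{|\det(z-\Phi)|^2},\qquad S(\theta):=H(z-\Phi)^{-1}\hat Q(\bar z-\Phi^\top)^{-1}H^\top .
\end{equation}

\emph{A zero on the unit circle.} Direct integration gives
\[
\int_0^1H(z-\Phi)^{-1}e^{(1-t)A}B\,e^{-\ii\omega_lt}\dd t=H(-\ii\omega_l-A)^{-1}B,
\]
whose $i$th row is $(-\ii\omega_l)^{-n_i}b_i^\top$. So the vector $c=((-1)^{n_i})_i$ satisfies $c^\top S(\theta)c=\|\sum_ib_i\Eu_{n_i}^\theta\|_w^2$. This vanishes at $\theta=\pi$. As $\theta\to0$, the polynomials $(\ii\theta)^{n_r}\sum_ib_i\Eu_{n_i}^\theta$ have bounded degree and converge to the constant $b_r$. Hence $c^\top S(\theta_1)c>0$ for some $\theta_1\neq0$.

Take $R=R_0+\epsilon I$, where $R_0=I-cc^\top/|c|^2$ and $0<\epsilon\le1$. Then $R_0+S(\theta_1)\succ0$, and $|\det(z-\Psi)|\le2^{d_x}$. So \eqref{eq:return} at $\theta_1$ bounds $\det\Sigma$ below, uniformly in $\epsilon$. Since $R_0+S(\pi)$ is singular, \eqref{eq:return} at $\pi$ shows that $\Psi$ has an eigenvalue $\mu_\epsilon\to-1$ as $\epsilon\to0$.

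\emph{The actual error.} By observability, the state can be reconstructed from the last $d_x$ observations with an error that does not involve the prior. So for $k\ge d_x$, both $P_k$ and $P_k^\star$ are bounded independently of $k$, $\epsilon$ and the prior. Fix $\epsilon$. By monotonicity, the closed-loop matrices $\Psi_k$ of the WSC-KF converge to $\Psi$ uniformly in the prior.

The actual prediction error covariance $M_{k+1}^-=\Phi M_k\Phi^\top+Q$ satisfies $M_{k+1}^-\succeq\Psi_kM_k^-\Psi_k^\top+Q$. Let $k=\lfloor T/\tau\rfloor$, and let $\ell$ be a unit left eigenvector of $\Psi$ for $\mu_\epsilon$. Iterating any fixed number of times and letting $\tau\to0$ gives
\[
\liminf_{\tau\to0}\ \ell^*M_{k+1}^-\ell\ge\lambda_{\min}(Q)\sum_{j\ge0}|\mu_\epsilon|^{2j}.
\]
The right side tends to infinity as $\epsilon\to0$. If $w$ were safe, the bound on $P_k^\star$, applied to the coordinate vectors, would bound $\limsup_{\tau\to0}\operatorname{tr}M_k$ independently of $\epsilon$. This is a contradiction.
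\end{proof}

\section{Main Result Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Hs$ be $H$ with the row $v^\top$ appended, so that $q=p+1\le2p$. Take $\tau_0$ from Lemma~\ref{lem:degree}.

\emph{Variance Bound.} We show that $|\nu_w^2-\nu^2|\le\eta\nu^2$ when $C$ is large enough. In cases (a) and (d), the condition $\eta<1$ forces $K_m>Cp$ or $K>Cp$, so \eqref{eq:tail} applies. In case (d), $\nu^2-\nu_w^2=\|s-\Pi_Ks\|^2$, and the claim follows at once.

In the other cases, Lemma~\ref{lem:compare} gives $|\,\|s\|_w-\|s\|\,|\le\delta\nu$, as follows.
\begin{itemize}
\item In (a), take $N=1$ and $g=\Pi_{K_m}s$. By \eqref{eq:tail}, $\delta=8(1+\gamma)(2C_0q/K_m)^{K_m}$.
\item In (b), take $g=0$. The mean value theorem gives $h(t)\le\frac\pi N\sqrt{t(1-t)}+\frac{\pi^2}{2N^2}$. By \eqref{eq:MB}, $\delta=C_3(1+\gamma)\bigl(\frac{\pi q}N+\frac{\pi^2q^2}{2N^2}\bigr)$. Here $q\le N$ because $\eta<1$.
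\item In (c), take $g=0$. By \eqref{eq:MB}, $\delta=C_3(1+\gamma)q^2/N$.
\end{itemize}
In each case $\delta\le\eta/3$ for large $C$, so $|\nu_w^2-\nu^2|\le(2\delta+\delta^2)\nu^2\le\eta\nu^2$.

\emph{Filter Bound.} This step is the classical estimate for projection with the wrong inner product \cite{Cle}. By \eqref{eq:var},
\[
|\Var_wZ-\Var Z|\le\eta\Var Z
\]
for every $Z$, $k$ and $R$. Minimizing over $c_0=1$ gives the first inequality in \eqref{eq:main}. The norm of a symmetric bilinear form equals that of its quadratic form. Together with the two orthogonality relations, this gives
\[
\Var D=\Cov(D,Z^w)-\Cov_w(D,Z^w)\le\eta\,(\Var D)^{1/2}(\Var Z^w)^{1/2}.
\]
So $\Var D\le\eta^2M_k(v)$, and \eqref{eq:three} gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Part (a).} We verify the hypothesis of Lemma~\ref{lem:safe} by a zero count of the kind used in Birkhoff interpolation \cite{LJR}. Suppose $0\ne f\in\mathcal S_p(\theta)$ and $\|f\|_w=0$. Then $f$ has mean zero on each grid interval. Replace $f$ by a nonzero scalar component, and extend it to $\R$ by $f(t+1)=e^{\ii\theta}f(t)$.

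Let $\mathcal J=\{n_i-1\}$. If $\theta=0$, add to $\mathcal J$ the element $\max_in_i$, read as $0$ if there are no terms. Then $|\mathcal J|\le p$, only derivatives with orders in $\mathcal J$ jump at the integers, and $f$ has degree at most $n:=\max\mathcal J$ on each cell. For all but countably many real $\vartheta$, the function $g=\operatorname{Re}(e^{\ii\vartheta}f)$ vanishes identically on no cell. Fix such a $\vartheta$. Having mean zero on each grid interval, $g$ has at least $N$ zeros inside each cell.

Let $V(j\pm)$ be the number of sign changes in the sequence of one-sided values $(g,g',\dots,g^{(n)})(j\pm)$, with zeros discarded. By the Budan--Fourier theorem, the number of zeros in $(j,j+1)$ is at most $V(j+)-V((j+1)-)$. Changing one entry of a sequence changes the count by at most $2$, and by at most $1$ if it is the last entry. Since $n\in\mathcal J$, we get $V(j+)-V(j-)\le2p-1$. Summing over $L$ cells gives $NL\le n+(2p-1)L$ for every $L$. Hence $N\le2p-1$, a contradiction.

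\emph{Part (b).} For scalar $f$, put $\ell_i(f)=\int_0^1f((i-1+t)/N)\dd\varphi(t)$. If all the $\ell_i(f)$ vanish, then $\|fe_1\|_w=0$. If $f$ is odd about $1/2$, then $\ell_{N+1-i}(f)=-\ell_i(f)$. So on such $f$ there are at most $\lfloor N/2\rfloor\le p-1$ independent conditions. Some nontrivial real combination of $\Eu_2^\pi,\Eu_4^\pi,\dots,\Eu_{2p}^\pi$ satisfies them all, and Lemma~\ref{lem:unsafe} applies.

\emph{Part (c).} We again use Lemma~\ref{lem:safe}. Constants are covered by \eqref{eq:exact}. Replacing $w$ by $b^\top w/|b|$ and conjugating if necessary, it suffices to show that $\|\Eu_n^\theta\|_w>0$ for a scalar formula of degree $6$, with $0<\theta\le\pi$ and $n\ge2$.

A bar denotes the mean over $[0,1]$. Put $x=t-1/2$ and $\beta(t)=w(t)-t\,w(1)$. Then
\begin{equation}
\label{eq:parts}
\int_0^1f\dd w=\bar f\,w(1)-\int_0^1f'\beta\dd t .
\end{equation}
The following moments involve only terms of weight at most $6$, so they take their Brownian values:
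\[
\E\,w(1)^2=1,\qquad\E\Bigl[w(1)\int_0^1x\beta\dd t\Bigr]=0,\qquad\E\,\bar\beta^2=\E\|\beta-\bar\beta\|^2=\tfrac1{12}.
\]

Let $\phi_n=\ii^ne^{-\ii\theta/2}\Eu_n^\theta=\sum_l(-1)^l\omega_l^{-n}e^{\ii\omega_lx}$. For odd $n$, put $g_n=\operatorname{Re}\phi_n$, an even function of $x$. Then $g_1=1/(2\sin(\theta/2))>0$. For odd $n\ge3$,
\[
g_n''=-g_{n-2},\qquad g_n\big|_{x=\pm1/2}=\cos(\theta/2)\sum_{l\ge0}\bigl(\omega_l^{-n}-|\omega_{-l-1}|^{-n}\bigr)\ge0 .
\]
By induction, each $g_n$ is concave and positive on $(0,1)$. Favard's inequality \cite{Fav} states that $\|g\|^2\le\frac43\bar g^2$ for nonnegative concave $g$. Hence
\begin{equation}
\label{eq:favard}
\|g_n-\bar g_n\|\le\bar g_n/\sqrt3 .
\end{equation}
Suppose $\|\phi_n\|_w=0$. The paths are real, so the real and imaginary parts of $\phi_n$ integrate to zero along every path.

If $n$ is even, then $\operatorname{Im}\phi_n$ is odd in $x$, with derivative $g=g_{n-1}$. By \eqref{eq:parts}, $\bar g\,\bar\beta=-\int(g-\bar g)(\beta-\bar\beta)\dd t$. Taking second moments gives $\bar g\le\|g-\bar g\|$, contrary to \eqref{eq:favard}.

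If $n\ge3$ is odd, put $g=g_n$ and $u=g_{n-2}=-g''$. Multiply \eqref{eq:parts} for $f=g$ by $w(1)$ and take expectations. The function $g'+\bar u\,x$ has mean zero, so Cauchy--Schwarz, Wirtinger's inequality and \eqref{eq:favard} give
\[
\bar g=\E\Bigl[w(1)\int_0^1(g'+\bar u\,x)(\beta-\bar\beta)\dd t\Bigr]\le\frac{\|g'+\bar u\,x\|}{\sqrt{12}}\le\frac{\|u-\bar u\|}{\pi\sqrt{12}}\le\frac{\bar u}{6\pi}.
\]
On the other hand, $u$ and $t(1-t)$ are both symmetric about $1/2$ and nondecreasing on $[0,1/2]$. Chebyshev's integral inequality gives
\[
\bar g=\frac{g(0)+g(1)}2+\int_0^1\frac{t(1-t)}2\,u\dd t\ge\frac{\bar u}{12}.
\]
Since $\bar u>0$ and $6\pi>12$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} The paths of a centred formula span a space of dimension at most $N_c-1<p\,d_b$. So $\|\sum_{n=1}^pb_n\Eu_n^\pi\|_w=0$ amounts to fewer than $p\,d_b$ real linear equations for $(b_1,\dots,b_p)\in\R^{p\,d_b}$. Take a nonzero solution, discard the vanishing $b_n$, and apply Lemma~\ref{lem:unsafe}.

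\emph{Part (b).} Take the scalar chain $\mathrm{d}x^1=\mathrm{d}W$, $\mathrm{d}x^{n+1}=x^n\dd t$ for $1\le n\le p$, with $P_0=I$. Observe $x^2,\dots,x^{p+1}$ and estimate $x^1$. Rescale to $\tau=1$ as in Lemma~\ref{lem:unsafe}.

On the last cell, the kernel of the error of any linear estimator is a polynomial $g$ of degree at most $p$ with $g(1)=1$. Since $L_n(1)^2=2n+1$, Cauchy--Schwarz gives $1\le(p+1)^2\|g\|^2$. Hence $P_k^\star(v)\ge(p+1)^{-2}$.

Conversely, let $g$ have degree at most $p$, with $g(0)=0$ and $g(1)=1$. Repeated integration by parts writes $\int_{k-1}^kg(t-k+1)\dd W_t$ as $x_k^1$ plus a combination of the observed coordinates at times $k-1$ and $k$. The same identity holds in the surrogate model. Therefore
\[
\limsup_{R\to0}P_k(v)\le\|g\|_w^2=N\sum_{i=1}^N\Bigl(\int_{t_{i-1}}^{t_i}g\dd t\Bigr)^2\le N\Bigl(\int_0^1|g|\dd t\Bigr)^2 .
\]
Let $r=\lceil p/2\rceil$ and $u=\sum_{n<r}L_n(1)L_n$, so that $u(1)=\|u\|^2=r^2$. The polynomial $g(t)=t\,u(t)^2/r^4$ has degree $2r-1\le p$, has the required end values, and satisfies $\int|g|\le r^{-2}$. Thus
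\[
\liminf_{R\to0}\frac{P_k^\star(v)}{P_k(v)}\ge\frac{r^4}{N(p+1)^2}\ge\frac{p^2}{64N}.\qedhere
\]
\end{proof}

\end{document}
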